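# MATTHEISS'S INEQUALITY AVERAGED OVER THE CELLS OF AN ARRANGEMENT

Claude

*Autonomous unpublished manuscript*

## Introduction

For $1\le d<n$, a *system of class* $(d,n)$ consists of $n$ affine functions $z_i(x)=b_i-a_i\cdot x$ on $R^d$ whose normals $a_i$ are nonzero and span $R^d$. It is *nondegenerate* if at most $d$ of the $z_i$ vanish at any point. It is *in general position* if, in addition, every $d$ of the normals are independent. We write $\beta$ for the number of $d$-sets of indices whose normals are independent. *Weights* for the system are numbers $t_i\ge0$, not all zero. Each sign vector $\sigma\in\{1,-1\}^n$ determines the pair of polyhedra

$$F_\sigma=\{x:\ \sigma_iz_i(x)\ge0\text{ for all }i\},\qquad P_\sigma=\{(x,y):\ y\ge0,\ \sigma_iz_i(x)\ge t_iy\text{ for all }i\},$$

and $F_\sigma$ is identified with the *base* $y=0$ of $P_\sigma$. All $n$ inequalities are kept in $P_\sigma$, including those that are redundant for $F_\sigma$. The sets $F_\sigma$ with nonempty interior are the *cells* of the system, and sums over $\sigma$ are sums over cells. The letter $v$ denotes number of vertices.

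Mattheiss [13] proposed to find the vertices of a polytope $F$ by pivoting through those of $P\setminus F$, using the *Euclidean weights* $t_i=\|a_i\|_2$. He conjectured that

$$v(P\setminus F)<v(F).\tag{1}$$

This led Klee [10] to his study of polytope pairs, later extended to all face numbers by Billera and Lee [3]. Klee showed that for unrestricted weights the quotient $v(P\setminus F)/v(F)$ can be of order $n^{[(d-1)/2]}$. He asked about its expected value. He suggested that the value $(n-d)/n$, which it takes for the duals of even-dimensional neighborly polytopes, might be relevant. Mattheiss and Schmidt [14] studied randomly generated polytopes and found behavior much better than the worst case.

We ask a deterministic question. *Can a system be bad for Mattheiss's method in its cells taken together, or must an excess of vertices over some cells be paid for by a deficit over others?* The answer is that it must be paid for. In a nondegenerate system, (1) becomes true when it is summed over the cells, whatever the weights. In general position, the largest possible quotient of the two sums is exactly Klee's number $(n-d)/n$, with $n$ now counting inequalities.

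A *medial face* of $P_\sigma$ is a bounded face that misses the base. Let $m_k$ be the total number of medial $k$-faces over all cells, so that $m_0=\sum_\sigma v(P_\sigma\setminus F_\sigma)$. For positive weights, the medial faces project onto those compact faces of the multiplicatively weighted Voronoi diagram of the hyperplanes $z_i=0$ that miss the hyperplanes themselves.

For Voronoi diagrams of points, the extremal problem was studied by Klee [11] and solved exactly by Seidel [21]. For hyperplanes, the earlier bounds known to us give orders of growth in $n$, with unspecified dependence on $d$. Edelsbrunner's theorem on envelopes [6] gives $O(n^d\alpha(n))$, where $\alpha$ is the inverse Ackermann function. Arguments of the zone theorem type [7] give $O(n^d)$; see [2] for related diagrams. No novelty is claimed here for the order $n^d$. The comparison with (1) depends on the constant, and Theorem 2 gives the exact maxima for all $d$, $n$ and $k$.

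Section 1 contains the basic counting argument. Theorems 1 and 2 and the corollaries are proved in section 2, and Theorem 3 in section 3. Section 4 proves Theorem 4 and discusses the connection with linear programming.

**THEOREM 1.** *For every system and all weights, $m_0<2^d\beta$. In particular, if the system is nondegenerate then*

$$\sum_\sigma v(P_\sigma\setminus F_\sigma)<\sum_\sigma v(F_\sigma).\tag{2}$$

*If $t_i=\|a_i\|$ for some norm on $R^d$, then $m_0\le(2^d-1)\beta$.*

**THEOREM 2.** *Suppose $1\le d<n$ and $0\le k\le d$. The maximum of $m_k$ over all systems of class $(d,n)$ and all weights is*

$$2^{d-k}\binom{n-1}{d-k}\binom{n-d+k-2}{k},$$

*where the last factor is $1$ when $k=0$. These maxima are attained simultaneously by a system in general position with positive weights. The maximum $2^d\binom{n-1}{d}$ of $m_0$ is attained by every system in general position, for suitable positive weights.*

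**THEOREM 3.** *For a system of class $(d,n)$ in general position, and for all positive weight vectors outside a finite union of hyperplanes depending on the system,*

$$\frac1{2^d}\binom{d}{[d/2]}\frac{n-d}{n}\ \le\ \frac{\sum_\sigma v(P_\sigma\setminus F_\sigma)}{\sum_\sigma v(F_\sigma)}\ \le\ \frac{n-d}{n}.\tag{3}$$

**THEOREM 4.** (i) *Let the $b_i$ and the coordinates of the $a_i$ be independent standard normal variables, and let all $t_i=1$. The expected value of the quotient in* (3) *is*

$$(d+1)^{-1/2}\,\mathbf E\,e^{-dM^2/2},$$

*where $M$ is the least absolute value of $n-d$ independent standard normal variables. It increases to $(d+1)^{-1/2}$ as $n\to\infty$.*

(ii) *For a stationary isotropic Poisson process of hyperplanes in $R^d$, $d\ge2$, with Euclidean weights, the quotient of the mean values per unit volume of the two sides of* (2) *is*

$$\frac{\Gamma(d/2)\,\Gamma((d^2+1)/2)}{(d+1)\,\Gamma((d+1)/2)\,\Gamma(d^2/2)}.$$

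*This equals $1/2$ for $d=2$ and $16/35$ for $d=3$, and is asymptotic to $d^{-1/2}$.*

**COROLLARY 1.** *For each $d$ there is an $n_0$ with the following property. For every system of class $(d,n)$ in general position with $n\ge n_0$ and Euclidean weights,* (2) *remains true when both sums are restricted to the bounded cells.*

**COROLLARY 2.** *Suppose $2\le r\le n$. When $n$ open slabs, each symmetric about the origin, are removed from $R^r$, the remaining polyhedra have at most $2^r\binom{n-1}{r-1}$ vertices in all. The bound is attained.*

The main proof combines three familiar devices. They are the classification of vertices by a linear function, dual to McMullen's shelling argument [16]; the parametric objective function of Gass and Saaty [8]; and the bounding of a family by linear independence, as in Lovász's work on hypergraph forests [12].

## 1. Concentric slabs

Let $\ell_i$ $(i\in E)$ be finitely many nonzero linear forms spanning the dual of $R^r$, where $r\ge1$, and let $t_i\ge0$. A *basis* is a subset of $E$ that indexes a basis of the dual space. A sign vector $\sigma$ is a *chamber* if some point $u$ satisfies $\sigma_i\ell_i(u)>0$ for all $i$. For each chamber,

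$$Q_\sigma=Q_\sigma(t)=\{u:\ \sigma_i\ell_i(u)\ge t_i\text{ for all }i\}$$

is a pointed $r$-polyhedron, and $Q_{-\sigma}=-Q_\sigma$. Let $N_k$ be the sum, over all chambers, of the number of bounded $k$-faces of $Q_\sigma$. When the weights are positive, the $Q_\sigma$ are the components of

$$U=\{u:\ |\ell_i(u)|\ge t_i\text{ for all }i\},$$

and their vertices and faces are called vertices and faces of $U$.

Call the weights *generic* if they are positive and $\sum\pm\lambda_it_i\ne0$ for every minimal linear relation $\sum\lambda_i\ell_i=0$ and every choice of signs. In that case the forms with $|\ell_i(u)|=t_i$ are independent at each point $u$. Hence each $Q_\sigma$ is simple, and at a vertex $u$ the indices of these forms constitute a basis $B(u)$.

The following standard observation reduces upper bounds to the generic case.

**LEMMA.** *If $t'$ is generic and close enough to $t$, then for every $k$ the polyhedron $Q_\sigma(t')$ has at least as many bounded $k$-faces as $Q_\sigma(t)$. Each vertex of $Q_\sigma(t)$ is within $O(\|t-t'\|)$ of a vertex of $Q_\sigma(t')$.*

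*Proof.* A basic solution that is infeasible for $t$ remains infeasible for nearby weights. So the basis of each vertex of $Q_\sigma(t')$ determines a nearby vertex of $Q_\sigma(t)$, whose inner normal cone contains that of the former vertex. Both normal fans have as support the cone $C$ generated by the forms $\sigma_i\ell_i$. Thus the fan for $t'$ subdivides the fan for $t$, and every vertex of $Q_\sigma(t)$ arises in the way described.

Bounded $k$-faces correspond to $(r-k)$-dimensional cones of the fan that meet the interior of $C$. Each such cone of the coarser fan contains one of the finer fan, and different cones contain different ones. ∎

Now fix $e\in E$, and let $\beta_e$ be the number of bases containing $e$. Choose a linear form $g$ that lies in no proper subspace spanned by some of the $\ell_i$. For a basis $B$ write

$$g=\sum_{i\in B}g_i\ell_i,\qquad \ell_e=\sum_{i\in B}\alpha_i\ell_i,$$

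the dependence of the coefficients on $B$ being understood. No $g_i$ is zero. Moreover,

$$\text{for no real }s\text{ do two of the numbers }g_i+s\alpha_i\text{ vanish,}\tag{4}$$

since otherwise $g$ would be a combination of $\ell_e$ and $r-2$ of the forms.

Choose $s_0$ larger than every zero of the functions $s\mapsto g_i+s\alpha_i$, for all bases, and put

$$c=g+s_0\ell_e=\sum_{i\in B}\gamma_i\ell_i.$$

The form $c$ does not depend on the weights. Every $\gamma_i$ is nonzero, and it has the sign of $\alpha_i$ whenever $\alpha_i\ne0$.

Let the weights be generic, and let $w$ be a vertex with basis $B$. Split $B$ into

$$I(w)=\{i\in B:\ \gamma_i\ell_i(w)>0\},\qquad J(w)=\{i\in B:\ \gamma_i\ell_i(w)<0\}.$$

The form $c$ decreases along the edge at $w$ that relaxes the $i$th constraint exactly when $i\in J(w)$. We call $|J(w)|$ the *index* of $w$. From the agreement of signs between $\gamma_i$ and $\alpha_i$,

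$$\ell_e(w)=\sum_{i\in I(w)}|\alpha_i|t_i-\sum_{i\in J(w)}|\alpha_i|t_i.\tag{5}$$

**PROPOSITION.** *For generic weights and each $j$, at most $\binom{r-1}{j}\beta_e$ vertices of $U$ have index $j$ and satisfy $\ell_e>0$.*

*Proof.* If $\ell_e(w)>0$ then $e\notin J(w)$, for if $e\in B(w)$ then $\alpha_e=1$ and $\gamma_e>0$. Fix a set $J\subset E\setminus\{e\}$ and let

$$V=\{u:\ u\text{ is a vertex},\ \ell_e(u)>0,\ J(u)=J\},$$

$$\mathcal K=\{K\subset E\setminus(J\cup\{e\}):\ K\cup J\cup\{e\}\text{ is a basis}\}.$$

We shall prove that

$$|V|\le|\mathcal K|.\tag{6}$$

This suffices. When (6) is summed over all $j$-sets $J$, each basis containing $e$ is counted $\binom{r-1}{j}$ times on the right.

To each $u\in V$ we attach a function $\psi_u$ on $\mathcal K$, with values in the field of two elements. Given $K\in\mathcal K$, expand $g$ in the basis $K\cup J\cup\{e\}$. Put $\psi_u(K)=1$ if, for every $i\in K$, the coefficient of $\ell_i$ has the sign of $\ell_i(u)$. Otherwise put $\psi_u(K)=0$. We show that the functions $\psi_u$ are linearly independent.

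Take $w\in V$ and write $I=I(w)$. Until the end of the proof, $g_i$, $\alpha_i$ and $\gamma_i$ refer to the basis $I\cup J$ of $w$. The set $I^*=\{i\in I:\alpha_i\ne0\}$ is nonempty by (5). For $i\in I^*$, replacing $i$ by $e$ in $I\cup J$ gives a basis, so $I\setminus\{i\}\in\mathcal K$. (This includes the case $e\in I$, in which $I^*=\{e\}$.) Define a linear functional by

$$\Lambda_w(\psi)=\sum_{i\in I^*}\psi(I\setminus\{i\}).$$

To evaluate it, let $s$ decrease from $s_0$ to $-\infty$ and follow the signs of the numbers $g_i+s\alpha_i$, $i\in I$. By (4) they pass through sign vectors $\tau_0,\tau_1,\dots,\tau_p\in\{1,-1\}^I$, where $p=|I^*|$. Consecutive vectors $\tau_{q-1}$ and $\tau_q$ differ in a single coordinate $i_q$, and $I^*=\{i_1,\dots,i_p\}$.

At the value of $s$ where coordinate $i_q$ vanishes, the identity

$$g=-s\ell_e+\sum_{i\in I\cup J}(g_i+s\alpha_i)\ell_i$$

is the expansion of $g$ in the basis $(I\setminus\{i_q\})\cup J\cup\{e\}$. Let $u\in V$, and let $\tau$ be the vector of signs of $\ell_i(u)$, $i\in I$. Then $\psi_u(I\setminus\{i_q\})=1$ exactly when $\tau$ is $\tau_{q-1}$ or $\tau_q$. Modulo 2 the sum telescopes, giving

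$$\Lambda_w(\psi_u)=\mathbf 1(\tau=\tau_0)+\mathbf 1(\tau=\tau_p).\tag{7}$$

In examining the two terms we use that $|\ell_i(u)|\ge t_i$ for $i\in I$, while $|\ell_i(u)|=t_i$ for $i\in J$ because $J\subset B(u)$.

Suppose that $\tau=\tau_p$. Then $\alpha_i\ell_i(u)\le-|\alpha_i|t_i$ for every $i\in I$. By (5),

$$\ell_e(u)\le-\sum_{i\in I}|\alpha_i|t_i+\sum_{i\in J}|\alpha_i|t_i=-\ell_e(w)<0,$$

contrary to $u\in V$. So the second term of (7) is always zero.

Suppose that $\tau=\tau_0$, as happens when $u=w$. Then

$$\gamma_i\ell_i(u)\ge|\gamma_i|t_i=\gamma_i\ell_i(w)\quad(i\in I),\qquad \gamma_i\ell_i(u)\ge-|\gamma_i|t_i=\gamma_i\ell_i(w)\quad(i\in J).$$

Adding these gives $c(u)\ge c(w)$. Equality forces $\ell_i(u)=\ell_i(w)$ on a basis, and hence $u=w$.

We have shown that $\Lambda_w(\psi_w)=1$, and that $\Lambda_w(\psi_u)=0$ whenever $u\ne w$ and $c(u)\le c(w)$. When $V$ is ordered by the values of $c$, the matrix $(\Lambda_w(\psi_u))$ is therefore triangular with unit diagonal. The $\psi_u$ are thus independent vectors in a space of dimension $|\mathcal K|$, which proves (6). ∎

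Let $h_j$ be the number of all vertices of index $j$. No vertex has $\ell_e=0$, and the map $u\mapsto-u$ changes index $j$ into $r-j$. Hence for generic weights

$$h_j\le\left(\binom{r-1}{j}+\binom{r-1}{r-j}\right)\beta_e=\binom rj\beta_e.\tag{8}$$

Summing over $j$ and using the Lemma, we obtain for all nonnegative weights

$$N_0\le2^r\beta_e.\tag{9}$$

## 2. Maxima

Given a system of class $(d,n)$, put $r=d+1$. On points $u=(x,x_0)\in R^r$ define

$$\ell_0(u)=x_0,\qquad \ell_i(u)=b_ix_0-a_i\cdot x\quad(1\le i\le n).$$

The projective map $(x,y)\mapsto(x/y,1/y)$ carries $P_\sigma\setminus F_\sigma$ onto

$$\{u:\ x_0>0,\ \sigma_i\ell_i(u)\ge t_i\ (1\le i\le n)\}.$$

It carries the medial faces of $P_\sigma$ onto the bounded faces of $Q_\sigma$ that lie in the halfspace $x_0>0$.

*Proof of Theorem 1.* Take $E=\{0,1,\dots,n\}$, $e=0$ and $t_0=0$. Then $\beta_e=\beta$, and the chambers with $\sigma_0=1$ correspond to the cells. By (9) and central symmetry, their polyhedra have at most $2^d\beta$ vertices in all. Exactly $m_0$ of these vertices have $x_0>0$.

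At least one of them has $x_0=0$. Indeed, if all $a_i\cdot x\ne0$, then a large multiple of $(x,0)$ belongs to one of these polyhedra. That polyhedron has a nonempty face, and hence a vertex, in $x_0=0$. Thus $m_0<2^d\beta$.

In a nondegenerate system the arrangement has $\beta$ vertices, each lying in $2^d$ cells. So $\sum_\sigma v(F_\sigma)=2^d\beta$, and (2) follows.

Now let $t_i=\|a_i\|$. Choose $\delta>0$ so that the $m_0$ vertices above all have $x_0>2\delta$, and pass to generic weights $t'$ close to $t$. By the Lemma there are at least $m_0$ vertices with $x_0>\delta$. Their bases omit $0$ once $t'_0<\delta$.

Suppose one of these vertices $w$ has index $d$, say $I(w)=\{i\}$. The expansion $\ell_0=\sum\alpha_l\ell_l$ gives $\sum\alpha_la_l=0$, so by the triangle inequality

$$|\alpha_i|t_i\le\sum_{l\in J(w)}|\alpha_l|t_l.$$

Then (5), applied to $t'$, gives $\ell_0(w)\le O(\|t-t'\|)$. This is impossible for $t'$ close enough to $t$. Index $d+1$ is also excluded by (5). The Proposition now gives $m_0\le\sum_{j<d}\binom dj\beta=(2^d-1)\beta$. ∎

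*Proof of Corollary 1.* The zone theorem [7] states that, for fixed $d$, the cells meeting a given hyperplane have $O(n^{d-1})$ faces in all. Every unbounded cell meets one of the $d+1$ facet hyperplanes of a simplex containing all vertices of the arrangement. Hence the sum of $v(F_\sigma)$ over the bounded cells is $2^d\binom nd-O(n^{d-1})$. For large $n$ this exceeds $(2^d-1)\binom nd$, which is at least $m_0$. ∎

*Proof of Theorem 2.* We use Buck's formula [5]: an arrangement of $m\ge k$ hyperplanes in general position in $R^k$ has $\binom{m-1}{k}$ bounded cells.

Take $E=\{1,\dots,n\}$ and $e=1$. If these forms do not span, no $P_\sigma$ has a vertex with $y>0$, and all $m_k$ vanish. Otherwise $2m_k\le N_k$ by central symmetry, and $\beta_e\le\binom{n-1}{d}$. The bound for $k=0$ follows from (9).

Let $1\le k\le d$. In bounding $N_k$, the Lemma lets us assume that the weights are generic. Each vertex then lies on exactly $r$ of the bounding hyperplanes, so every bounded face survives small changes of the forms and weights. We may therefore assume also that every $r$ of the forms are independent.

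A face on which $c$ is bounded below has a unique lowest vertex. A vertex of index $j$ is lowest in $\binom{r-j}{k}$ faces of dimension $k$. By (8), the number of $k$-faces of $U$ on which $c$ is bounded below is

$$\sum_jh_j\binom{r-j}{k}\le\binom{n-1}{d}\sum_j\binom rj\binom{r-j}{k}=2^{r-k}\binom rk\binom{n-1}{d}.\tag{10}$$

These include all the bounded $k$-faces. We next exhibit unbounded faces among them.

Choose an $(r-k)$-set $S\subset E$ and signs $\sigma_i$ for $i\in S$. Let $L$ be the $k$-dimensional subspace on which the forms indexed by $S$ vanish. Among the restrictions to $L$ of $c$ and the other $n-r+k$ forms, every $k$ are independent. By Buck's formula in the flat $L\cap\{c=1\}$, those $n-r+k$ forms cut out $\binom{n-r+k-1}{k-1}$ closed $k$-dimensional cones in $L$ on which $c$ is positive except at the origin.

Each such cone supplies signs $\sigma_i$ for $i\notin S$. It is the recession cone of the nonempty $k$-face

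$$\{u:\ \sigma_i\ell_i(u)=t_i\ (i\in S),\ \ \sigma_i\ell_i(u)\ge t_i\ (i\notin S)\}.$$

This face is unbounded, $c$ is bounded below on it, and different choices give different faces. Subtracting from (10),

$$N_k\le2^{r-k}\left[\binom rk\binom{n-1}{r-1}-\binom{n}{r-k}\binom{n-r+k-1}{k-1}\right].$$

The expression in brackets equals

$$\frac{(n-1)!}{k!\,(r-k)!\,(n-r)!}\left(r-\frac{nk}{n-r+k}\right)=\binom{n-1}{d-k}\binom{n-d+k-2}{k},$$

because $r(n-r+k)-nk=(n-r)(r-k)$. Since $m_k\le N_k/2$, the upper bounds are proved.

For sharpness, take any system in general position and the weights $(1,0,\dots,0)$, which are those of the wedge construction in [10, section 4]. Let $\mathcal A$ be the arrangement of the hyperplanes $z_2=0,\dots,z_n=0$. For each of its $\binom{n-1}{d}$ vertices $x$, the point $(x,|z_1(x)|)$ is a medial vertex of $2^d$ of the polyhedra $P_\sigma$. So $m_0$ attains its bound.

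By increasing $b_1$ we can make $z_1$ positive at every vertex of $\mathcal A$. Then each bounded $k$-face of $\mathcal A$, lifted to the graph of $z_1$, is a medial face of $2^{d-k}$ of the $P_\sigma$. By Buck's formula $\mathcal A$ has $\binom{n-1}{d-k}\binom{n-d+k-2}{k}$ bounded $k$-faces, so all the bounds are attained.

At each of the vertices just described, exactly $d+1$ constraints hold with equality. Hence these faces survive when the zero weights are replaced by small positive ones. ∎

Corollary 2 follows from (9), since there are no vertices unless the forms defining the slabs span. The last construction, with $d=r-1$, shows that its bound is attained.

## 3. Minima

In general position $\sum_\sigma v(F_\sigma)=2^d\binom nd$, and $\binom{n-1}{d}=\frac{n-d}{n}\binom nd$. So the right-hand inequality of (3) is contained in Theorem 2. The left-hand one is the case $j=[d/2]$ of

$$m_0\ge\binom dj\binom{n-1}{d}\qquad(0\le j\le d).\tag{11}$$

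We prove (11) for weights that are generic both for the forms $\ell_1,\dots,\ell_n$ on $R^{d+1}$ and for the forms $\ell_i'(x)=-a_i\cdot x$ on $R^d$. The method is to sweep the polyhedra $P_\sigma$ by a horizontal hyperplane. The local change at a vertex is a flip in the sense of McMullen [17].

Apply section 1 to the forms $\ell'_i$, and let $c$ be the resulting form on $R^d$. For a $d$-set $K$ and signs $\varepsilon_i$ $(i\in K)$, the equations $z_i(x)=\varepsilon_it_iy$ $(i\in K)$ define a nonhorizontal line $\{(x(y),y)\}$. Write $c=\sum_{i\in K}\gamma_i\ell'_i$, and call the number of $i\in K$ with $\varepsilon_i\gamma_i<0$ the *index* of the line. Say that the line is *exposed* at height $y>0$ if $(x(y),y)$ belongs to some $P_\sigma$. Let $n_j(y)$ be the number of lines of index $j$ exposed at height $y$.

For small $y$ every line is exposed, because the system is nondegenerate. Thus $n_j(y)=\binom dj\binom nd$.

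If a line is exposed at arbitrarily large heights, then $\lim x(y)/y$ is a vertex of $\{x:|\ell_i'(x)|\ge t_i\text{ for all }i\}$. This vertex has basis $K$, signs $\varepsilon_i$, and the same index as the line. By (8), $n_j(y)\le\binom dj\binom{n-1}{d-1}$ for large $y$.

So $n_j$ drops by at least $\binom dj\binom{n-1}{d}$ in all. A line begins or ceases to be exposed only at a medial vertex. It remains to show that each medial vertex changes $n_j$ by at most one.

Exactly $d+1$ of the lines pass through a medial vertex, and they carry its $d+1$ edges. Let the directions of these edges be $(\xi_i,\eta_i)$ for $0\le i\le d$, with $\eta_i\ne0$, and put $p_i=c(\xi_i)/\eta_i$. A nearby horizontal section meeting the $i$th edge has a vertex there. The edges of the section at that vertex have the directions $\xi_l-(\eta_l/\eta_i)\xi_i$, $l\ne i$, and $c$ takes the nonzero values $\eta_l(p_l-p_i)$ on them. Hence the $p_i$ are distinct, and the $i$th line has index $\nu(p_i)$, where

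$$\nu(p)=|\{l:\ \eta_l(p_l-p)<0\}|.$$

As $p$ increases through $p_i$, the function $\nu$ steps up from $\nu(p_i)$ to $\nu(p_i)+1$ if $\eta_i>0$. It steps down from $\nu(p_i)+1$ to $\nu(p_i)$ if $\eta_i<0$. The steps between $j$ and $j+1$ alternate in direction. So the numbers of rising and of falling edges of index $j$ differ by at most one. This proves (11) and Theorem 3. ∎

## 4. Expected values and linear programming

The *sign-invariant model* is a standard probabilistic model of linear programming (May and Smith [15], Adler, Karp and Shamir [1]). In it the hyperplanes are fixed, and the direction of each inequality is chosen by an independent toss of a fair coin. In these terms, (2) says that

$$\mathbf E\,v(P\setminus F)<\mathbf E\,v(F)$$

for every nondegenerate system, with or without conditioning on feasibility. In general position, Theorem 3 places the quotient of these expectations between $(n-d)/n$ and about $\sqrt{2/\pi d}$ times that number, for almost all weights. These statements concern the quotient of the expectations, not the expectation of the quotient.

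Theorem 4 shows that two natural random models behave like the lower end of this range. Since $2^{-d}\binom{d}{[d/2]}\ge(2d+2)^{-1/2}$, its first part also shows that for no $d$ can the constant on the left of (3) be raised by a factor greater than $\sqrt2$. Both parts are calculations of a standard kind.

*Proof of Theorem 4.* (i) Almost surely the system is in general position, the weights are generic, and no vertex of $U$ has $x_0=0$. So $m_0=N_0/2$.

Fix a $(d+1)$-set $B$ and signs $\varepsilon_i$, and let $u$ solve $\ell_i(u)=\varepsilon_i$ for $i\in B$. Then $\rho=1/\|u\|_2$ is the distance from the origin to the affine hull of the $d+1$ independent standard normal vectors $\varepsilon_i\ell_i$. Their mean is independent of their differences and has covariance $1/(d+1)$ times the identity. Hence $\rho$ is distributed as $|G|/\sqrt{d+1}$, with $G$ standard normal.

Put $q(\rho)=\Pr(|G|\ge\rho)$. The density of $\rho$ is $\sqrt{d+1}\,e^{-d\rho^2/2}\,(-q'(\rho))$. Given $u$, the probability that it is a vertex of $U$ is $q(\rho)^{n-d-1}$. Therefore

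$$\mathbf E\,m_0=2^d\binom{n}{d+1}\sqrt{d+1}\int_0^\infty e^{-d\rho^2/2}\,q(\rho)^{n-d-1}(-q'(\rho))\,d\rho.$$

The density of $M$ is $(n-d)q^{n-d-1}(-q')$, so division by $2^d\binom nd$ gives the stated formula. Finally, $M$ decreases to zero as $n$ increases.

(ii) Represent the hyperplanes $a\cdot x=b$ by a Poisson process of pairs $(a,b)$, with $a$ uniform on the unit sphere and intensity $\lambda\,db$ in $b$. For independent uniform unit vectors $a_i$, put

$$A=\mathbf E\,|\det(a_1,\dots,a_d)|,\qquad A'=\mathbf E\,|\det((a_0,1),\dots,(a_d,1))|.$$

By the multivariate Mecke formula [20, Corollary 3.2.3] and the substitution $b_i=a_i\cdot x$, the arrangement has on average $\lambda^dA/d!$ vertices per unit volume. Each belongs to $2^d$ cells.

A medial vertex $(x,y)$ corresponds to a ball with center $x$ and radius $y$ that touches $d+1$ hyperplanes and whose interior meets none. The substitutions $b_i=a_i\cdot x\pm y$ give, for the mean number of these per unit volume,

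$$\frac{2^{d+1}\lambda^{d+1}A'}{(d+1)!}\int_0^\infty e^{-2\lambda y}\,dy=\frac{2^d\lambda^dA'}{(d+1)!}.$$

The required quotient is thus $A'/((d+1)A)$. With $\kappa=\Gamma(d/2)/\Gamma((d+1)/2)$, Miles's formulas for isotropic random simplices [19] give

$$A=\kappa^d\,\frac{\Gamma((d+1)/2)}{\sqrt\pi},\qquad A'=\kappa^{d+1}\,\frac{\Gamma((d+1)/2)}{\sqrt\pi}\cdot\frac{\Gamma((d^2+1)/2)}{\Gamma(d^2/2)}.$$

The formula follows, and its asymptotic form follows from Stirling's approximation. ∎

Klee's paper closes by asking whether some positive function $\phi$ makes (1) hold for all Kirkman pairs with weights $t_i=\phi(a_i)$. We do not answer that question about single pairs. Theorem 1 shows that every *even* positive function $\phi$ makes (1) hold on average over the cells of every nondegenerate system.

It is essential that an inequality keep its weight when it is reversed. For $d=1$, give the inequality $x\ge i$ the weight $n^2+1-i^2$, and give $x\le i$ the weight $n^2+1-(n+1-i)^2$. Each of the two unbounded cells has $n-1$ medial vertices, at the heights $1/(2i+1)$ for $1\le i<n$. Each bounded cell has at least one. The total is at least $3(n-1)$, which exceeds $\sum v(F_\sigma)=2n$ when $n\ge4$.

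The examples that attain the maxima in Theorem 2 have very unequal weights. With Euclidean weights, the quotient in (3) is at most $1-2^{-d}$ by Theorem 1, but we do not know the best constant. *What is the maximum of $m_0$ over systems of class $(d,n)$ with Euclidean weights?*

Corollary 2 has a familiar special case. Let $n=r+1$, let the only relation among the forms be $\sum\ell_i=0$, and let the weights be generic. The vertices of $U$ then correspond to the edges of the cube $[-1,1]^n$ that are missed by the hyperplane $\sum t_i\xi_i=0$. The corollary says that this hyperplane cuts at least $2^{n-1}$ edges, which is an instance of the edge-isoperimetric inequality for the cube.

The corollary is also a real counterpart of a known identity over the complex numbers. For generic weights and a basis $B$, let $p_B$ be the probability that the solution of $\ell_i(u)=\omega_it_i$ $(i\in B)$ satisfies $|\ell_i(u)|\ge t_i$ for all $i\in E$. Suppose first that the $\omega_i$ are independent and uniform on the unit circle. Mészáros and Postnikov [18, Theorem 1], extending work on branched polymers by Brydges and Imbrie [4] and by Kenyon and Winkler [9], proved that $\sum_Bp_B$ does not depend on the weights. It equals the absolute value $\mu$ of the constant term of the characteristic polynomial of the arrangement, and $\mu=\binom{n-1}{r-1}$ when every $r$ of the forms are independent.

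If instead the $\omega_i$ are independent random signs, the sum is $N_0/2^r$, and it does depend on the weights. When every $r$ of the forms are independent, Corollary 2 says that the real sum never exceeds the complex one. *Is $N_0\le2^r\mu$ for every arrangement?*

## References

[1]. ADLER, I., KARP, R. M. & SHAMIR, R., A simplex variant solving an $m\times d$ linear program in $O(\min(m^2,d^2))$ expected number of pivot steps. *J. Complexity*, 3 (1987), 372–387.

[2]. BAREQUET, G., PAPADOPOULOU, E. & SUDERLAND, M., Unbounded regions of high-order Voronoi diagrams of lines and line segments in higher dimensions. *Discrete Comput. Geom.*, 72 (2024).

[3]. BILLERA, L. J. & LEE, C. W., The numbers of faces of polytope pairs and unbounded polyhedra. *European J. Combin.*, 2 (1981), 307–322.

[4]. BRYDGES, D. C. & IMBRIE, J. Z., Branched polymers and dimensional reduction. *Ann. of Math.*, 158 (2003), 1019–1039.

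[5]. BUCK, R. C., Partition of space. *Amer. Math. Monthly*, 50 (1943), 541–544.

[6]. EDELSBRUNNER, H., The upper envelope of piecewise linear functions: tight bounds on the number of faces. *Discrete Comput. Geom.*, 4 (1989), 337–343.

[7]. EDELSBRUNNER, H., SEIDEL, R. & SHARIR, M., On the zone theorem for hyperplane arrangements. *SIAM J. Comput.*, 22 (1993), 418–429.

[8]. GASS, S. & SAATY, T., The computational algorithm for the parametric objective function. *Naval Res. Logist. Quart.*, 2 (1955), 39–45.

[9]. KENYON, R. & WINKLER, P., Branched polymers. *Amer. Math. Monthly*, 116 (2009), 612–628.

[10]. KLEE, V., Polytope pairs and their relationship to linear programming. *Acta Math.*, 133 (1974), 1–25.

[11]. —— On the complexity of $d$-dimensional Voronoi diagrams. *Arch. Math.*, 34 (1980), 75–80.

[12]. LOVÁSZ, L., Topological and algebraic methods in graph theory. *Graph Theory and Related Topics* (J. A. Bondy and U. S. R. Murty, eds.), 1–14. Academic Press, New York, 1979.

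[13]. MATTHEISS, T. H., An algorithm for determining irrelevant constraints and all vertices in systems of linear inequalities. *Operations Res.*, 21 (1973), 247–260.

[14]. MATTHEISS, T. H. & SCHMIDT, B. K., Computational results on an algorithm for finding all vertices of a polytope. *Math. Programming*, 18 (1980), 308–329.

[15]. MAY, J. H. & SMITH, R. L., Random polytopes: their definition, generation and aggregate properties. *Math. Programming*, 24 (1982), 39–54.

[16]. MCMULLEN, P., The maximum numbers of faces of a convex polytope. *Mathematika*, 17 (1970), 179–184.

[17]. —— On simple polytopes. *Invent. Math.*, 113 (1993), 419–444.

[18]. MÉSZÁROS, K. & POSTNIKOV, A., Branched polymers and hyperplane arrangements. *Discrete Comput. Geom.*, 50 (2013), 22–38; arXiv:0909.4547.

[19]. MILES, R. E., Isotropic random simplices. *Advances in Appl. Probability*, 3 (1971), 353–382.

[20]. SCHNEIDER, R. & WEIL, W., *Stochastic and Integral Geometry*. Springer, Berlin, 2008.

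[21]. SEIDEL, R., Exact upper bounds for the number of faces in $d$-dimensional Voronoi diagrams. *Applied Geometry and Discrete Mathematics: The Victor Klee Festschrift*, 517–529. Amer. Math. Soc., Providence, R.I., 1991.
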